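# HOW MUCH TIME DOES WIDTH BUY? ESCAPE-TIME LAWS FOR DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By what factor does widening a deep network shorten its training at a fixed learning rate? Recent experiments suggest the cube root of the parameter count, but the accompanying theory concerns a random subspace model and does not predict this exponent. We derive the rate in the networks themselves. Our setting is a bias-free ReLU network with Gaussian weights and small initial outputs, trained by gradient flow on a fixed set of non-parallel inputs. We study the *escape time*, at which the training loss first falls a small fixed amount below that of the zero predictor. At any fixed depth, we determine this time up to constant factors, uniformly over large widths and layerwise initialization scales. A single integral covers both kernel and feature-learning regimes. For binary labels and fan-in initialization with gain $\sigma<1$, the bounds match up to a factor polynomial in the depth $L\ge4$, once the width $m$ exceeds $\mathrm{poly}(L)/\sigma^2$. The escape time then scales as $m^{-1/2}$ below a crossover width of order $\sigma^{-2L}$, and as $m^{-1}$ above it. In parameter count, the exponents are $1/4$ and $1/2$. Finally, with one training example, we show that networks far on either side of the crossover follow different paths in function space, so longer training cannot turn one into the other.

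## 1 INTRODUCTION

Boopathy & Fiete (2024) introduced the term *scale-time equivalence* for the observation that model size can substitute for training time. Our starting point is the study of Anonymous (2027). It proves that a random subspace model with $p$ parameters depends on $p$ and time $t$ mainly through $pt$. It also measures how long ReLU networks stay on their initial loss plateau, and finds a duration close to $N^{-1/3}$ for $N$ parameters.

The theorem does not apply to those networks, and the exponent $1/3$ is fitted. This leaves open the question behind both results: *at what rate does a deep network exchange width for time, and by what mechanism?*

Kernel theory answers this only when features barely move. A network that sits on a long plateau and then leaves it abruptly is outside that regime. Taking the initialization to zero at fixed width does not answer it either, because the dependence on width is then hidden in the constants. What is needed is a bound that is uniform in width and remains valid far from initialization. We prove one for bias-free ReLU networks under gradient flow, with Gaussian weights, small initial outputs, and a fixed set of non-parallel inputs.

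**A law for all layerwise scales.** If layer $\ell$ has initial gain $\sigma_\ell$, the length $r$ of the training path obeys $\dot r\asymp\frac{d}{dr}\prod_\ell(\sigma_\ell+r)$ until escape (Theorem 3.1). The resulting exchange rate depends on the initialization scheme and is not a function of parameter count.

**Any depth.** For binary labels and fan-in initialization, we make the constants polynomial in depth (Theorem 4.1). The gain can then be a fixed number, such as the one given by PyTorch's default variance. Width buys time at a square-root rate over an exponentially long range of widths.

**Where the exchange stops.** Networks well below and well above the crossover have learning curves of different shapes. With one training example we identify both function-space paths exactly (Proposition 5.1).

Table 1: **Status of the claims.** "Proved" refers to the setting of Section 3.1.

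| Claim | Status | Where |
|---|---|---|
| Escape time up to constants, at fixed depth and all layerwise gains with small initial outputs | Proved | Thm. 3.1 |
| Width exponents $1/2$ and $1$, up to $\mathrm{poly}(L)$, for binary labels and fan-in initialization | Proved | Thm. 4.1 |
| Two distinct limiting paths in function space, for one training example | Proved | Prop. 5.1 |
| These laws account for the measured exponent $1/3$ | Interpretation | Sec. 4.2 |
| Time to zero loss; generalization to arbitrary test data; hidden biases; CNNs; Adam | *Not claimed* | Sec. 6 |

## 2 Related work

**Wide networks.** The neural tangent kernel describes training near initialization (Jacot et al., 2018). In the standard parameterization it grows linearly with width (Sohl-Dickstein et al., 2020), which already predicts the $m^{-1}$ branch of our law. Allen-Zhu et al. (2019) control ReLU networks near initialization with polynomial dependence on depth. Our Lemma A.2 is a version of their perturbation analysis without logarithms of the width, and the method is theirs. Yang & Hu (2021) classify infinite-width limits for a fixed number of gradient steps.

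**Plateaus.** Saxe et al. (2014) reduce specially initialized deep linear networks to scalar equations, and our one-parameter model is of that type. Shamir (2019) proves training times exponential in depth for scalar linear networks; see also Watanabe et al. (2026). Atanasov et al. (2025) study plateau lengths across feature-learning strengths using experiments and solvable models. Kumar & Haupt (2025) and Bantzis et al. (2026) analyze escape from the origin in homogeneous networks as the initialization vanishes. The closest work is Rawal & DeWeese (2026), who study how the first escape time of a deep nonlinear network depends on layerwise initialization.

Powers of a vanishing initialization scale are therefore expected from earlier work. What we add is a two-sided bound for randomly initialized ReLU networks that is uniform in width and, in Theorem 4.1, polynomial in depth. It assumes no alignment, balance, or convergence in direction. We know of no earlier bound with these properties.

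**Homogeneity.** Combining Euler's identity with Cauchy–Schwarz is the basis of margin monotonicity (Lyu & Li, 2020). We use the same idea, modified to avoid a loss of $\sqrt m$.

## 3 The width-time tradeoff at fixed depth

### 3.1 The model

**Setup.** Let $\phi(z)=\max(z,0)$ and
$$f_W(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),$$
with input dimension $d$, hidden width $m$, and $k$ outputs. All initial weights are independent, and those of $W_\ell$ have law $\mathcal N(0,2\sigma_\ell^2/m)$. We call $\sigma_\ell>0$ the *gain* of layer $\ell$. The product $\varepsilon=\prod_\ell\sigma_\ell$ is the *total gain*. Initial outputs have size about $\varepsilon/\sqrt m$.

The training inputs $x_1,\dots,x_n$ are unit vectors with $x_i\ne\pm x_j$ for $i\ne j$. Write $f\in\mathbb R^{nk}$ for the outputs on them. The loss $\mathcal R(f)$ is nonnegative and $C^2$, with $\nabla\mathcal R(0)\ne0$. This includes multiclass squared error and cross-entropy. Define the *progress* and the *escape time* by
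$$D(t)=\mathcal R(0)-\mathcal R(f_t),\qquad t^*(\delta)=\inf\{t:D(t)\ge\delta\}.$$
When zero is the best constant predictor, as for squared loss with centered labels, escape requires input-dependent predictions.

**Training.** Where a preactivation vanishes, backpropagation may use $\phi'(0)=0$ or $1$, separately for each neuron and example. A *gradient flow* is a locally absolutely continuous path for which $-\dot W$ lies, at almost every time, in the convex hull of the resulting gradients. Such paths exist for all time, and they include the small-step limits of SGD (Aubin & Cellina, 1984; Bolte & Pauwels, 2021). Our results hold for every one of them.

**Relation to other parameterizations.** Suppose the output has a multiplier $\gamma>0$ and layer $\ell$ has learning rate $\eta_\ell$. Substitute $W_\ell=b\sqrt{\eta_\ell}\,V_\ell$, where $\gamma b^L\prod_\ell\sqrt{\eta_\ell}=1$. Then $V$ follows the model above in time $t/b^2$. Allowing arbitrary gains therefore covers these choices too.

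### 3.2 Main result

Define
$$\Pi(r)=\prod_{\ell=1}^L(\sigma_\ell+r),\qquad T=\int_0^{r_*}\frac{dr}{\Pi'(r)},\qquad\text{where }\Pi(r_*)=\Pi(0)+1,\ r_*>0.\tag{1}$$
Thus $T$ is the time that the scalar flow $\dot r=\Pi'(r)$ takes to raise $\Pi$ by one. For the network, let $r(t)=\int_0^t\|\dot W\|_F$ be the length of the training path.

**Theorem 3.1 (Escape-time law).** *Fix $L\ge2$, the inputs, and the loss. There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and $\xi\in(0,1)$, some $M<\infty$ has the following property. Let $m\ge M$, and let the gains be arbitrary subject to $\varepsilon\le\sqrt m/M$. With probability at least $1-\xi$, every gradient flow satisfies*
$$M^{-1}\Pi'(r)\le\dot r\le M\,\Pi'(r)\quad\text{for a.e. }t<t^*(\delta),$$
*and*
$$T/M\le t^*(\delta)\le MT.\tag{2}$$

Proofs are in Appendix A. The constant $M$ depends on neither the width nor the gains.

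**Why one parameter suffices.** No direction improves the loss faster than a constant times $\Pi'(r)$. The difficulty is to show that gradient flow keeps up with this rate once the weights are far from their initial values.

Homogeneity makes $\langle W_\ell,\dot W_\ell\rangle$ the same number $w$ in every layer, and $w\approx D$ before escape. The usual consequence is $\|\dot W_\ell\|_F\ge w/\|W_\ell\|_F$. A hidden layer has $\|W_\ell\|_F\asymp\sigma_\ell\sqrt m$ initially, so this estimate loses the very factor we want to measure. However, $\dot W_\ell$ has rank at most $n$, so the initial weights enter only through their operator norm, which is of order $\sigma_\ell$. A short kernel phase produces progress of order $\varepsilon$. The improved inequality then keeps $D$ comparable to $\Pi(r)$.

**Corollary 3.2.** *If at least three layers have the smallest gain $s$, then, with constants depending only on $L$,*
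$$T\asymp\frac{s^2}{\varepsilon+\varepsilon^2}.\tag{3}$$

Table 2: **Exchange rates given by Theorem 3.1**, at fixed depth and large width.

| Initial variance | Gains | Order of $t^*$ |
|---|---|---|
| $2\sigma^2/\text{fan-in}$, with $\sigma$ small and $L\ge4$ | $\sigma_1=\sigma\sqrt{m/d}$, others $\sigma$ | $\min\{\sigma^{2-L}m^{-1/2},\ \sigma^{2-2L}m^{-1}\}$ |
| $2/(\text{fan-in}+\text{fan-out})$ (Glorot) | all in $[1/2,1]$ | $1$ |
| $\tau^2$, with $m\le\tau^{-2}$ and $L\ge3$ | all $\tau\sqrt{m/2}$ | $(\tau^2m)^{-(L-2)/2}$ |

**Remark 3.3 (Test loss and discrete steps).** The following hold on the same event.

(a) For $t\le T/M$, the prediction at every unit input changes by $O(t/T)$. Test loss therefore cannot improve on a shorter time scale than $T$.

(b) At time $t^*(\delta)$, the network is $3^L(1+\varepsilon)$-Lipschitz. If $\varepsilon\le1$, it has progress at least $\delta/2$ on any test set obtained by moving the training inputs by at most $c\delta$. Here $c>0$ is independent of width and gains.

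(c) If $\mathcal R$ is an average of $C^2$ per-example losses, the lower bound also holds for SGD. With any batch size and step size $\eta$, escape takes at least $T/(M\eta)$ steps.

### 3.3 When is the law informative?

Under fan-in initialization, the two terms in (3) balance at the *crossover width*
$$m_c=d\,\sigma^{-2L}.$$
The square-root regime is long when $\sigma^L$ is small. Theorem 3.1 resolves it by making $\sigma$ small at fixed depth. In practice, $\sigma$ is fixed and depth makes $\sigma^L$ small: LeCun's variance has $\sigma^2=1/2$, and PyTorch's default variance has $\sigma^2=1/6$. Constants exponential in depth would conceal the whole regime in that case, so it needs a separate theorem.

## 4 The tradeoff at any depth

### 4.1 The square-root law

Take $k=1$, labels $y_i=\pm1$, and $\mathcal R(f)=\frac1n\sum_i\Psi(y_if_i)$, where
$$\Psi(u)=\tfrac12(1-u)^2\qquad\text{or}\qquad\Psi(u)=\log(1+e^{-2u}).$$
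Use fan-in initialization with gain $\sigma\in(0,1)$, so that $\varepsilon=\sqrt{m/m_c}$. Set $\delta=1/(4n)$ and $t^*=t^*(\delta)$.

**Theorem 4.1 (Width-time law, polynomial in depth).** *Fix the data and $\xi\in(0,1)$. There are an absolute constant $a$ and a constant $C$, depending only on the data and $\xi$, such that the following holds with $M=CL^a$. Let $L\ge4$, $\sigma^L\le1/C$, and $m\sigma^2\ge M$. With probability at least $1-\xi$, every gradient flow has these properties.*

*(a) The escape time satisfies*
$$\frac1M\cdot\frac{\sigma^2}{\varepsilon+\varepsilon^2}\ \le\ t^*\ \le\ M\cdot\frac{\sigma^2}{\varepsilon+\varepsilon^2}.\tag{4}$$

*(b) The fraction $1-t^*(\delta/2)/t^*$ is at most $M\varepsilon^{1/3}$. If $\varepsilon\ge M$, it is at least $1/(CL)$.*

*(c) If $\varepsilon\le1$, the last hidden representation of some training input has, at time $t^*$, at least $\varepsilon^{-2/3}/M$ times its initial norm.*

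The linearization of the same network needs time at least $\sigma^2/(CL\varepsilon^2)$ (Appendix A.4). Well below the crossover, feature learning thus gives a quadratic speedup over the kernel prediction.

Since $M$ is polynomial, taking logarithms in (4) gives exact exponents.

**Corollary 4.2.** *Fix $\sigma\in(0,1)$ and $\mu>0$, and let $m=\lceil\sigma^{-2\mu L}\rceil$. As $L\to\infty$, in probability,*
$$\frac{\log t^*}{L\log(1/\sigma)}\longrightarrow\begin{cases}1-\mu,&\mu\le1,\\2(1-\mu),&\mu\ge1.\end{cases}$$

### 4.2 From the theorems to testable predictions

**P1 (two slopes).** Under fan-in initialization, $\log t^*$ against $\log m$ has slope $-1/2$ well below $m_c$ and $-1$ well above it.

**P2 (initialization dependence).** Switching to Glorot variance removes the power-law benefit of width.

**P3 (depth).** Well below $m_c$, each additional layer costs a factor $1/\sigma$ in time, on average over many layers. Multiplying the width by $1/\sigma^2$ offsets this cost.

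**Effective scale.** At fixed depth and input dimension, $N\asymp m^2$. The fan-in exponents in parameter count are therefore $1/4$ and $1/2$. In our setting, $t^*\asymp N^{-1/3}$ can hold only over a range of widths whose ratio is bounded.

A bounded range can still suggest $1/3$. The six-layer MLPs of Anonymous (2027) have widths from $10$ to $1000$ and about $dm+4m^2+10m$ weights. Between those endpoints, $m^{-1/2}$ corresponds to $N^{-0.36}$ for MNIST and $N^{-0.42}$ for CIFAR-10 and SVHN. This is an interpretation, not a deduction. That study does not specify its initialization, and our constants are too large to certify networks of that size.

## 5 Where time stops substituting for width

Theorem 4.1(b) shows that the loss falls abruptly well below the crossover and gradually well above it. No constant rescaling of time aligns these curves. A nonlinear change of time might still align the predictors. The next result excludes this, already for one example.

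For unit inputs, let $\Sigma^0(x,x')=x\cdot x'$. Given standard Gaussians $z,z'$ with correlation $\Sigma^{\ell-1}(x,x')$, define
$$\Sigma^\ell=2\,\mathbb E[\phi(z)\phi(z')],\qquad\dot\Sigma^\ell=2\Pr[z>0,z'>0],\qquad\Theta^\ell=\Sigma^{\ell-1}\prod_{j=\ell}^{L-1}\dot\Sigma^j.\tag{5}$$

**Proposition 5.1 (Two paths in function space).** *Fix $L\ge4$, one training input $x$ with label $1$, squared loss, and a unit test input $x'$. Use fan-in initialization with $\sigma\to0$ and $m\sigma^2\to\infty$, and suppose that $m/m_c$ tends to $0$ or $\infty$. With probability tending to one, $f_t(x)$ increases to $1$ as $t\to\infty$. Moreover, in probability,*
$$\sup_{t\ge0}|f_t(x')-\kappa\,f_t(x)|\to0,\qquad\kappa=\begin{cases}\Sigma^1(x,x'),&m/m_c\to0,\\[2pt]\frac1{L-1}\sum_{\ell=2}^L\Theta^\ell(x,x'),&m/m_c\to\infty.\end{cases}$$

Within either regime, all widths follow the same limiting path and differ only in timing. At $x'=-x$, the first value of $\kappa$ is $0$, while the second is at least $1/(\pi(L-1))$. A narrow network therefore never reproduces the trained wide one, although both fit the data.

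## 6 Discussion

**Limitations.** (1) The time laws concern the first drop in training loss. Later stages can behave differently: from small initialization, even two-layer ReLU networks can stall at a non-optimal point (Boursier & Flammarion, 2025). (2) We determine the order of $t^*$ and do not prove that $t^*/T$ converges. (3) The constants and the threshold depend on the training set, so we obtain no general sample-complexity bound. (4) The upper bounds assume gradient flow and no hidden biases. We do not treat convolutions or adaptive optimizers.

**Outlook.** The rank bound in Lemma A.1 is the main obstacle to replacing the training set by a population. Removing it is a natural first step toward a corresponding law for the time to generalize.

## A PROOFS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A superscript $0$ denotes initialization, and $h_\ell(x)$ is the $\ell$th hidden representation, with $h_0(x)=x$. Differential statements hold almost everywhere.

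### A.1 Dynamics of the path length

Along an absolutely continuous path, the derivative of a preactivation vanishes almost everywhere on the set where that preactivation is zero. The chain rule therefore holds for every choice of $\phi'(0)$, and hence for convex combinations. It gives
$$\dot D=\dot r^2.\tag{6}$$
Put $w=-\langle\nabla\mathcal R(f),f\rangle$ and $K=3\sqrt{nL}$.

**Lemma A.1.** *Suppose $\|W_\ell^0\|\le3\sigma_\ell$ for all $\ell$. If $j$ layers have gain at most $\bar\sigma$, then*
$$j\,w\le(r+K\bar\sigma)\,\dot r.\tag{7}$$

*Proof.* The identity $\phi'(z)z=\phi(z)$ gives $\langle W_\ell,\dot W_\ell\rangle=w$ in every layer. The rows of $\dot W_\ell$ lie in the span of the $n$ vectors $h_{\ell-1}(x_i)$. Its nuclear norm is thus at most $\sqrt n\|\dot W_\ell\|_F$, so
$$w\le\big(3\sqrt n\,\sigma_\ell+\|W_\ell-W^0_\ell\|_F\big)\|\dot W_\ell\|_F.$$
Sum over the $j$ layers and apply Cauchy–Schwarz. $\square$

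### A.2 The network near initialization

In this subsection, normalize $U_\ell=W_\ell/\sigma_\ell$, so that $f_W=\varepsilon f_U$. Fix a unit input and one output coordinate, and regard $U_L$ as the corresponding row. Let $z_\ell$ and $h_\ell$ be the preactivations and activations of $f_U$. Define backward vectors by
$$g_L=1,\qquad b_\ell=U_{\ell+1}^\top g_{\ell+1},\qquad g_\ell=\phi'(z_\ell)\odot b_\ell.$$
Then $\nabla_{U_\ell}f_U=g_\ell h_{\ell-1}^\top$.

**Lemma A.2.** *For $\zeta\in(0,1/4]$ there is $\omega=c_\zeta L^{-13}\le1$ with the following property. If $m\ge\max(d,C_{\zeta,\xi}L^7)$, then with probability at least $1-\xi$:*

*(i) all $|h^0_\ell|$ and $|g^0_\ell|$ lie in $[1/2,2]$;*

*(ii) whenever $\max_\ell\|U_\ell-U_\ell^0\|\le\omega$, all $|h_\ell-h_\ell^0|$ and $|g_\ell-g_\ell^0|$ are at most $\zeta$, for every choice of $\phi'(0)$.*

*Proof.* Here $c,C$ are absolute constants. Let $S_\ell$ be the diagonal matrix of initial gates. For $1\le j<\ell\le L$, put
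$$J_{\ell j}=U^0_\ell S_{\ell-1}U^0_{\ell-1}\cdots S_{j+1}U^0_{j+1}.$$
In particular, $J_{Lj}=(b^0_j)^\top$. Choosing small constants in turn, set
$$\theta=c\zeta/L^2,\qquad\alpha=c\theta^3,\qquad\omega=c\alpha^{3/2}/L^4.$$

**Norms at initialization.** Condition on the layers below $\ell$, with $h^0_{\ell-1}\ne0$. For a unit vector $v$ determined by them, $|S_\ell U^0_\ell v|^2$ is a sum of $m$ independent terms. Each has mean $1/m$, by symmetry, and subexponential norm at most $C/m$. By Bernstein's inequality, the sum is within $1/(10L)$ of one except with probability $2e^{-cm/L^2}$.

Apply this first to the forward pass, which bounds $|h_\ell^0|$. Applying it again, any fixed unit vector has squared norm in $[0.9,1.11]$ after consecutive maps $S_\ell U^0_\ell$, except with probability $4Le^{-cm/L^2}$.

Partition the coordinates into $O(L^2)$ blocks of size at most $c'm/L^2$, with $c'$ small. A union bound over a $1/2$-net of each block bounds every such product by $3$ on that block, and hence by $CL$ overall. Also $\|U^0_\ell\|\le3$ except with probability $e^{-cm}$. Thus
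$$\|J_{\ell j}\|\le\Lambda:=CL.\tag{8}$$

For $\ell<L$, write $(g^0_\ell)^\top=U^0_LB$, where $B=S_{L-1}U^0_{L-1}\cdots U^0_{\ell+1}S_\ell$. Between $0.45m$ and $0.55m$ gates of layer $\ell$ are open, except with probability $2e^{-cm}$. The fixed-vector estimate for coordinate vectors then gives $2\|B\|_F^2/m\in[0.8,1.25]$. Given $B$, this is the mean of $|g^0_\ell|^2$. Gaussian concentration, with Lipschitz constant $CL/\sqrt m$, completes (i).

**Sparse directions.** Fix unit vectors $v,v'$. Conditional on the lower layers and the fixed-vector estimate, $v'^\top J_{\ell j}v$ is centered Gaussian with variance at most $C/m$. The $1/4$-nets of all coordinate subspaces of dimension at most $\alpha m$ contain $\exp(C\alpha\log(e/\alpha)m)$ points in total. By our choice of $\alpha$, a union bound gives
$$\text{every submatrix of }J_{\ell j}\text{ with at most }\alpha m\text{ rows and }\alpha m\text{ columns has norm at most }\theta.\tag{9}$$

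By a Chernoff bound, at most $\alpha m/2$ coordinates of $z^0_\ell$ have magnitude below $c\alpha/\sqrt m$. Write $e_\ell=z_\ell-z^0_\ell$ and $I_\ell=\{i:|e_{\ell,i}|\ge|z^0_{\ell,i}|\}$. It follows that
$$|e_\ell|\le c\alpha^{3/2}\quad\Longrightarrow\quad|I_\ell|\le\alpha m.\tag{10}$$
The total failure probability is at most $CL^5m\,e^{-c\alpha m}\le\xi$. The rest of the proof is deterministic.

**Forward pass.** Let $\Delta_\ell=U_\ell-U_\ell^0$. We have $h_\ell-h^0_\ell=S_\ell e_\ell+p_\ell$, where $p_\ell$ is supported on $I_\ell$ and $|p_{\ell,i}|\le|e_{\ell,i}|$. Unrolling the layers gives
$$e_\ell=\Delta_\ell h_{\ell-1}+\sum_{j<\ell}J_{\ell j}(S_j\Delta_jh_{j-1}+p_j).$$
Put $E=3L\Lambda\omega$. Assume inductively that $|h_j|\le3$, $|I_j|\le\alpha m$, and $|p_j|\le2E$ for $j<\ell$. The terms containing $\Delta$ have total norm at most $E$. By (8),
$$|e_\ell|\le3L\Lambda E\le\min(\zeta,c\alpha^{3/2}).$$
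Hence $|h_\ell-h_\ell^0|\le\zeta$, and (10) gives $|I_\ell|\le\alpha m$. Restricting the expansion to $I_\ell$ and using (9) gives $|p_\ell|\le E+2L\theta E\le2E$. This closes the induction.

**Backward pass.** Gates can change only on $I_\ell$. Thus $g_\ell-g^0_\ell=S_\ell(b_\ell-b^0_\ell)+q_\ell$, where $q_\ell$ is supported on $I_\ell$ and $|q_{\ell,i}|\le|b_{\ell,i}|$. As before,
$$b_\ell-b^0_\ell=\Delta_{\ell+1}^\top g_{\ell+1}+\sum_{\ell<j<L}J_{j\ell}^\top(S_j\Delta_{j+1}^\top g_{j+1}+q_j).$$
Assume $|g_j|\le3$ and $|q_j|\le4\theta$ for $j>\ell$, and note that $E\le\theta$. Applying (9) to $b^0_\ell$ and to the terms containing $q_j$ gives
$$|q_\ell|\le\theta+E+4L\theta^2\le4\theta.$$
By (8), $|g_\ell-g^0_\ell|\le9L\Lambda\theta\le\zeta$. Downward induction proves (ii). $\square$

**Nondegeneracy.** We use the standard layerwise kernel limit (Arora et al., 2019; Yang, 2020). For fixed depth, unit inputs $x,x'$, and output coordinates $o,o'$, at initialization,
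$$\langle\nabla_{U_\ell}f_{U,o}(x),\nabla_{U_\ell}f_{U,o'}(x')\rangle\to\mathbf 1_{o=o'}\,\Theta^\ell(x,x')\quad\text{in probability as }m\to\infty.\tag{11}$$

Each $\Theta^\ell$ is positive definite on the training set. To see this, take pairwise non-parallel vectors $v_i$. The functions $z\mapsto\phi(z\cdot v_i)$ are singular on distinct hyperplanes and so are linearly independent in Gaussian $L^2$. The same holds for $z\mapsto\mathbf 1\{z\cdot v_i>0\}$. By induction, $\Sigma^\ell$ and $\dot\Sigma^\ell$ are positive definite for $\ell\ge1$. Entrywise multiplication by a positive semidefinite matrix with unit diagonal preserves positive definiteness, which proves the claim.

Two more standard events will be used. For $m\ge\max(d,k)$, all $\|W^0_\ell\|\le3\sigma_\ell$ except with probability $Le^{-cm}$. Conditioning on the last hidden layer and using Lemma A.2(i) gives $|f_0|\le C_\xi\varepsilon/\sqrt m$ with probability at least $1-\xi$, where $C_\xi$ does not depend on depth.

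### A.3 Proof of Theorem 3.1

Here $c,C$ depend only on the inputs, the loss, and $L$. Let $s=\min_\ell\sigma_\ell$ and $Q(r)=\Pi(r)-\varepsilon$. Note that
$$\frac{\Pi(r)}{s+r}\le\Pi'(r)\le\frac{L\,\Pi(r)}{s+r}.\tag{12}$$

**The good event.** Apply Lemma A.2 to every training input and output coordinate, with $\zeta$ small, and combine it with (11). For $M$ large, the following hold with probability at least $1-\xi$.

- All $\|W^0_\ell\|\le3\sigma_\ell$.
- $|f_0|\le\nu\min(\varepsilon,\delta)$, where $\nu>0$ can be made as small as needed by increasing $M$.
- While $r\le\omega s$, we have $\dot r\ge c\,|\nabla\mathcal R(f)|\,\varepsilon/s$.

For the last item, use a layer of gain $s$. Its Jacobian is $\varepsilon/s$ times the normalized Jacobian. The latter stays within $C\zeta$ of its initial value, whose Gram matrix is bounded below. Convex combinations over gate choices stay within the same distance.

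**An upper bound on the speed.** Since $\|W_\ell-W_\ell^0\|\le r$, induction over layers gives, for every unit input,
$$|f_t(x)-f_0(x)|\le\prod_\ell(3\sigma_\ell+r)-\prod_\ell3\sigma_\ell\le3^LQ(r).\tag{13}$$
While $r\le r_*$, both $f$ and $\nabla\mathcal R(f)$ are therefore bounded. The gradient of an output with respect to $W_\ell$ has norm at most $\prod_{j\ne\ell}\|W_j\|$. Hence
$$\dot r\le C\Pi'(r),\qquad D\le C(|f_0|+Q(r)).$$
For $\vartheta\in[0,1]$, convexity of $\Pi$ gives
$$Q(\vartheta r_*)\le\vartheta,\qquad\int_0^{\vartheta r_*}\frac{dr}{\Pi'(r)}\ge\vartheta T.\tag{14}$$
Escape thus requires $r\ge c\delta r_*$, which takes time at least $c\delta T$.

It remains to show that $\dot r\ge c\Pi'(r)$ and $r<r_*$ for $t<t^*(\delta)$. Integrating then gives $t^*(\delta)\le CT$.

**First phase: $r\le\omega s$.** Choose $\rho_0>0$ such that $|\nabla\mathcal R|\ge c$ on $\{|f|\le\rho_0\}$. While $f$ stays in that ball, the good event and (12) give $\dot r\ge c\Pi'(r)$. By (6),
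$$D\ge D(0)+cQ(r).$$
Before escape this forces $Q(r)\le C\delta$. For $\delta_0$ small, it follows that $r<r_*$ and, by (13), that $|f|<\rho_0$. So $f$ does not leave the ball during this phase.

Suppose $r$ reaches $\omega s$ at a time $t_1<t^*(\delta)$. Since $Q(\omega s)\ge\omega\varepsilon$ and $\nu$ is small,
$$D(t_1)\ge c_1\varepsilon.$$

**Second phase: $r\ge\omega s$.** Sort the gains as $\sigma_{(1)}\le\dots\le\sigma_{(L)}$, with $\sigma_{(L+1)}=\infty$. Lemma A.1 gives
$$\dot r\ge w\,\chi(r),\qquad\chi(r)=\max_j\frac j{r+K\sigma_{(j)}}.$$
For $r\in[\sigma_{(j)},\sigma_{(j+1)}]$,
$$\int_{\sigma_{(j)}}^r\chi\ \ge\ j\log\frac r{\sigma_{(j)}}-j\log(1+K).$$
The first term on the right is exactly the increase of $\log\prod_\ell\max(\sigma_\ell,r)$ over this interval. That product is within a factor $2^L$ of $\Pi(r)$. Summing over at most $L$ intervals gives
$$\exp\int_{\omega s}^r\chi\ \ge\ c_2\,\Pi(r)/\varepsilon\qquad(r\ge\omega s).\tag{15}$$

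Set $c_3=c_1c_2/4$. We claim that $D\ge c_3\Pi(r)$ until escape. This holds strictly at $t_1$. While it holds, $|f|\le C\Pi(r)\le CD$. For $\delta_0$ small, Taylor's theorem then gives
$$w\ge D-C|f|^2\ge D(1-C_4D).$$
Take $\delta_0\le1/(2C_4)$. From $\dot D=\dot r^2\ge w\chi(r)\dot r$, we obtain
$$\frac d{dt}\log\frac D{1-C_4D}\ge\chi(r)\,\dot r.$$
With (15), this yields $2D\ge c_1c_2\Pi(r)$, that is, $D\ge2c_3\Pi(r)$. By continuity, the claim persists.

Consequently,
$$\dot r\ge\frac{D}{2(r+Ks)}\ge c\Pi'(r).$$
Also $\Pi(r)\le\delta/c_3\le1$ if $\delta_0\le c_3$, so $r<r_*$. $\square$

**Proof of Corollary 3.2.** By (12), $\Pi'\asymp\varepsilon/s$ on $[0,s]$. If $\varepsilon\ge1$, then $r_*\asymp s/\varepsilon$ and $T\asymp s^2/\varepsilon^2$. If $\varepsilon\le1$, then $r_*\ge cs$, so $T\ge cs^2/\varepsilon$. For $r\ge s$, the three smallest layers give $\Pi(r)\ge\varepsilon(r/s)^3$. Hence $\int_0^\infty dr/\Pi'\le Cs^2/\varepsilon$. $\square$

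**Proof of Remark 3.3.** Part (a) follows from (13), (14), and the upper bound on the speed. For (b), the Lipschitz constant is at most $\prod_\ell\|W_\ell\|\le3^L\Pi(r_*)$. For (c), let $r_j$ be the total length of the first $j$ steps. While $r_j\le r_*$, minibatch gradients satisfy the same upper bound, so $r_{j+1}-r_j\le C\eta\Pi'(r_j)$. Since $\Pi'$ increases, each step adds at most $C\eta$ to $\int dr/\Pi'$. Now use (14). $\square$

### A.4 Proof of Theorem 4.1

Now $c,C$ depend only on the data and $\xi$, and $\mathrm{poly}(L)$ denotes $CL^a$ with constants that may change. Write $u_i=y_if(x_i)$. Recall that $\sigma_1=\sigma\sqrt{m/d}$ and $\varepsilon=\sigma_1\sigma^{L-1}$.

**The good event.** Use Lemma A.2 with $\zeta=1/4$, so that $1/\omega=\mathrm{poly}(L)$, together with the bounds on $\|W_\ell^0\|$ and $|f_0|$. We have $|D(0)|\le C\varepsilon/\sqrt m\le\delta/4$.

By the law of large numbers, the Gram matrix of the vectors $h_1^0(x_i)/\sigma_1$ is close to the positive definite matrix $\Sigma^1$. Each $h_1(x_i)$ moves by at most $r$. So there is $c_0>0$ such that, while $r\le c_0\sigma_1$, the matrix with these columns has all singular values of order $\sigma_1$.

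Let $\gamma_i$ be the backpropagated derivative of $f(x_i)$ with respect to the second-layer preactivation, averaged over the gate choices used by the flow. Then
$$\dot W_2=-\frac1n\sum_iy_i\Psi'(u_i)\,\gamma_i\,h_1(x_i)^\top,\qquad f(x_i)=\gamma_i^\top W_2h_1(x_i).$$
While $r\le c_0\sigma_1$, the first identity gives
$$\dot r\ge c\,\sigma_1\max_i|\Psi'(u_i)|\,|\gamma_i|.\tag{16}$$

**Two facts about the loss.** Both losses are nonnegative and convex, with $\Psi'(0)=-1$ and $\Psi''\le1$. Thus $\Psi'\le-1/2$ on $(-\infty,1/2]$, and $\Psi(1/2)\le\Psi(0)-3/8$. Let $z=\max_i|u_i\Psi'(u_i)|$. If $D\le1/(4n)$, then
$$\max_i|\Psi'(u_i)|\ge\tfrac12,\qquad D\le w+Cz^2.\tag{17}$$

For the first inequality, some $i$ has $\Psi(0)-\Psi(u_i)\le1/4$. For squared loss this implies $|1-u_i|\ge1/\sqrt2$. For logistic loss it implies $u_i\le1/2$.

For the second, the case $z>1/(32n)$ follows from $D-w\le1+z$. Suppose instead that $z\le1/(32n)$.

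- If $u_i\le1/2$, then $|u_i|\le2z$ and $\Psi(0)-\Psi(u_i)\ge-3z$.
- If $u_i>1/2$, convexity gives $\Psi(u_i)\le\Psi(1/2)+z$, so $\Psi(0)-\Psi(u_i)\ge3/8-z$.

One index of the second kind would give $nD\ge3/8-3nz>1/4$, a contradiction. Hence all $|u_i|\le2z$. Taylor's theorem gives $D-w\le\frac12\max_iu_i^2\le2z^2$.

**First phase: $r\le\omega\sigma$.** Lemma A.2 gives $|\gamma_i|\ge\sigma^{L-2}/4$. It also bounds the gradient of each output with respect to each layer by $C\varepsilon/\sigma$. The loss is nonincreasing and $\Psi'^2\le2\Psi$, so $|\nabla\mathcal R|\le C$. With (16) and (17), before escape,
$$c\,\varepsilon/\sigma\le\dot r\le C\sqrt L\,\varepsilon/\sigma.\tag{18}$$
By the upper bound, leaving this phase takes time at least $\omega\sigma^2/(C\sqrt L\varepsilon)$. By (6), escaping within it takes time at least $\sigma^2/(CL\varepsilon^2)$. This proves the lower bound in (4). The linearized network obeys the upper bound in (18) at all times, which proves the comparison stated after the theorem.

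By the lower bound in (18), escape or the end of the phase occurs by time $C\sigma^2\min(\varepsilon^{-1},\varepsilon^{-2})$. If the phase ends first, at time $t_1$, then, because $m\ge\mathrm{poly}(L)$,
$$\delta\ge D_1:=D(t_1)\ge c\,\omega\varepsilon.\tag{19}$$
In particular, a second phase occurs only if $\varepsilon\le\mathrm{poly}(L)$.

**Second phase.** Put $\Gamma=(r+K\sigma)\dot r$, and work before escape and while $r\le c_0\sigma_1$. Lemma A.1, applied to layers $2,\dots,L$, gives $w\le\Gamma/(L-1)$. Since $|u_i|\le C|\gamma_i|(3\sigma+r)\sigma_1$, inequality (16) gives $z\le C\Gamma$. By (17),
$$D\le\frac\Gamma{L-1}+C\Gamma^2,\qquad\text{and hence}\qquad\frac1\Gamma\le\frac1{(L-1)D}+\sqrt{\frac CD}.\tag{20}$$
By (6), $\frac d{dt}\log(r+K\sigma)=\dot D/\Gamma$. The last term in (20) has a bounded integral over $D\in(0,1]$, so
$$r+K\sigma\le CK\sigma\,(D/D_1)^{1/(L-1)}.\tag{21}$$

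By (19) and $\varepsilon=\sigma_1\sigma^{L-1}$, the right side is at most $\mathrm{poly}(L)\,\sigma_1^{-1/(L-1)}$. Since $\sigma_1^2\ge M/d$, this is below $c_0\sigma_1/2$ for suitable $C$ and $a$. The condition $r\le c_0\sigma_1$ therefore persists until escape.

**Integrating the time.** Equations (6), (20), and (21), with $L\ge4$ and $D\le1$, give
$$\dot D=\frac{\Gamma^2}{(r+K\sigma)^2}\ge\frac{c\,D_1^{2/3}D^{4/3}}{K^2\sigma^2}.$$
From any level $D'\in[D_1,\delta]$, the remaining time to escape is thus at most
$$CK^2\sigma^2D_1^{-2/3}(D')^{-1/3}.\tag{22}$$
Taking $D'=D_1$ bounds the second phase by $\mathrm{poly}(L)\sigma^2/\varepsilon$. Since $\varepsilon\le\mathrm{poly}(L)$ here, this completes (a).

**Shape of the curve.** In the first phase, (18) gives $D\le C\sqrt L\varepsilon$. If $\varepsilon\le c/\sqrt L$, then $D_1\le\delta/2$. Apply (22) with $D'=\delta/2$ and divide by the lower bound in (4). The result is $\mathrm{poly}(L)\varepsilon^{1/3}$. For larger $\varepsilon$, this bound is trivial.

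If $\varepsilon\ge M$, there is no second phase. Then (6) and (18) confine $\dot D$ to an interval whose endpoints have ratio at most $CL$. This proves (b).

**Growth of the features.** By convexity, $\Psi(0)-\Psi(u)\le u$. At escape, some $u_i$ is therefore at least $\delta$. If $\varepsilon\le1$, then $\|W_L\|\le\mathrm{poly}(L)\sigma\varepsilon^{-1/3}$, by (21) or because $r\le\omega\sigma$. Hence
$$|h_{L-1}(x_i)|\ge\frac{\varepsilon^{1/3}}{\mathrm{poly}(L)\,\sigma}.$$
Its initial norm is at most $2\varepsilon/\sigma$, which proves (c). $\square$

### A.5 Proof of Proposition 5.1

Constants may depend on $L$. Let $u=f_t(x)$ and write $\dot W=(1-u)G$, where $G$ is a convex combination of backpropagated gradients of $f(x)$. Then
$$\dot u=(1-u)\|G\|_F^2.$$
Initial outputs tend to zero in probability. So $u$ is nondecreasing, stays below $1$, and satisfies $\dot u=\|G\|_F\,\dot r$. While $r\le\omega\sigma$, Lemma A.2 gives $\|G\|_F\asymp\varepsilon/\sigma$.

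**Wide networks: $\varepsilon\to\infty$.** Since $u$ increases by at most $2$, we have $r\le C\sigma/\varepsilon=o(\sigma)$ for all time. The lower bound on $\|G\|_F$ persists, so $u\to1$. Apply Lemma A.2 to $x$ and $x'$ with arbitrarily small $\zeta$. Together with (11), it shows that, uniformly in time and gate choices, the tangent kernel equals
$$(\varepsilon/\sigma)^2\Big(\sum_{\ell=2}^L\Theta^\ell+o(1)\Big).$$
The first layer is negligible because $\sigma/\sigma_1\to0$. Since $\Theta^\ell(x,x)=1$, we obtain $\frac d{dt}f_t(x')=(\kappa+o(1))\dot u$. Integrating proves the claim.

**Narrow networks: $\varepsilon\to0$.** The path reaches $r=\omega\sigma$ with $u\ge c\varepsilon$. Lemma A.1 gives $(L-1)u\le(r+K\sigma)\|G\|_F$. Integrating and using $u<1$, we obtain, for all time,
$$r+K\sigma\le C\rho,\qquad\rho:=\sigma\varepsilon^{-1/(L-1)}=\sigma_1^{-1/(L-1)}\to0.$$
In particular, $\|G\|_F\ge u/(C\rho)$, so $u\to1$.

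Define
$$\hat\kappa=\frac{h_1^0(x')\cdot h_1^0(x)}{|h^0_1(x)|^2}\ge0,\qquad v_t=h_1(x';t)-\hat\kappa\,h_1(x;t).$$
The law of large numbers gives $\hat\kappa\to\Sigma^1(x,x')$. We have $v_0\perp h_1^0(x)$, and first-layer features move by at most $C\rho=o(\sigma_1)$. Thus, for any times $t,t'$, the component of $v_t$ along $h_1(x;t')$ has length at most $C\rho$.

Every row of $\dot W_2(t')$ is a multiple of $h_1(x;t')$. Integrating over a path of length at most $C\rho$ gives
$$|W_2(t)v_t|\le C(\sigma\sigma_1+\rho^2).$$
The map from the second-layer preactivation to the output is positively homogeneous and $C\rho^{L-2}$-Lipschitz. Using $\sigma_1\rho^{L-1}=1$, we conclude that, uniformly in time,
$$|f_t(x')-\hat\kappa f_t(x)|\le C\rho^{L-2}(\sigma\sigma_1+\rho^2)=C\big(\varepsilon^{1/(L-1)}+\rho^L\big)\to0.\qquad\square$$
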